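# Extending CarpeDiem to the Forward–Backward Algorithm: Probe Bounds for Approximate Inference with Bounded Transition Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

CarpeDiem finds the best labelling of a sequence while often reading few transition weights. Its authors left the extension to the forward–backward algorithm as future work. We study that extension for randomized algorithms that are given the vertex weights and pay for each transition weight they read. There are $T$ layers and $K$ labels, and the transition weights lie in a known interval of length $\ln M$.

For estimating the partition function within a factor $1\pm\varepsilon$, we determine the cost up to logarithmic factors, provided that $T\ge C\ln M$ for an absolute constant $C$. With $n=T/\varepsilon^2$, it is

$$T\cdot\min\{K^2,\ M^2+Mn+M\sqrt{Kn},\ M^2n\}.$$

The upper bound comes from a new algorithm, Respice. For posterior marginals at small constant additive error, with $M=K^\mu$ and $T\ge C\ln K$, a polynomial saving over $TK^2$ is possible exactly when $\mu<1$. For $\mu\ge1$ the lower bound holds on an instance where CarpeDiem attains its best case. For $\mu<1$ we bound the optimal exponent for marginals from both sides but do not determine it.

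**Keywords:** forward–backward algorithm, sequence labeling, query complexity, lower bounds, randomized inference

## 1. Introduction

A sequential classifier assigns a weight to every labelling of its input. Prediction asks for the heaviest labelling and is carried out by the Viterbi algorithm. Likelihood training and confidence estimation ask for sums over all labellings and are carried out by the forward–backward algorithm. Both read all $K^2$ transition weights at each of the $T$ positions.

Esposito and Radicioni (2009) showed that the first task can often be solved more cheaply. Their algorithm, CarpeDiem, reads the weights of individual labels, and uses a bound on the transition weights to avoid reading most of the latter. It allows the transitions to change from one position to the next. In their conclusions they name forward–backward as the main respect in which competing methods remain stronger.

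In this paper we ask how far this approach can go for sums. An upper bound on the transition weights is not enough: on an instance where CarpeDiem examines one vertex per layer, even a rough estimate of the marginals can require $\Omega(TK^2)$ reads. The situation changes when the *range* $W=\ln M$ of the transition weights is bounded. A polynomial saving for marginals is then possible whenever $W\le\mu\ln K$ with $\mu<1$, and this threshold cannot be raised.

For the partition function of sequences that are not very short, we obtain upper and lower bounds that agree in all parameters up to logarithms. They reveal a regime in which the optimal cost grows as $\sqrt K$. In it, the best algorithm is polynomially cheaper than both the exact recursion and any guarantee that is independent of $K$, such as those for particle filters.

Section 2 states the problems and Section 3 reviews related work. Section 4 presents Respice, and Section 5 applies it to marginals. Section 6 gives the lower bounds. Accuracy is proved in Appendix A, and the upper and lower bounds on cost in Appendix B.

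## 2. Preliminaries

We use the layered graph of Esposito and Radicioni (2009). Vertex $y_t$ has a *vertical* weight $S^0_{y_t}$, possibly $-\infty$. Each edge has a *horizontal* weight in a known interval $[S^{1*}-W,\,S^{1*}]$. Put $M=e^W$ and

$$q_t(y)\propto e^{S^0_{y_t}},\qquad A_t(y_{t-1},y_t)=e^{S^1_{y_t,y_{t-1}}-S^{1*}+W}\in[1,M],$$

where each $q_t$ is a probability vector. Up to a known factor, the partition function is

$$Z=\sum_{y_1,\dots,y_T}\ \prod_{t=1}^Tq_t(y_t)\prod_{t=2}^TA_t(y_{t-1},y_t).$$

The *posterior* $\pi$ gives each path its share of this sum. Throughout, $T,K,M\ge2$ and $0<\varepsilon\le1/10$.

**Definition 1** *An algorithm is given $M$ and all the $q_t$. A* probe *reads one value $A_t(x,y)$.*

- *The* likelihood problem *is to output $\hat Z$ such that $|\hat Z-Z|\le\varepsilon Z$ with probability at least $9/10$.*
- *The* marginal problem *is to output a summary from which $E_\pi f(y_t,y_{t+1})$ can be estimated without further probes. For each fixed $t$ and $f:[K]^2\to[0,1]$, the error must be at most $\varepsilon$ with probability at least $9/10$.*

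The second problem covers label marginals and the expectations of boolean features. Algorithms must meet these guarantees on every instance with the given parameters.

For a vector $\mu\geq0$ we write $\mu(\psi)=\sum_y\mu(y)\psi(y)$ and $|\mu|=\mu(1)$. Let $B_t=A_t-1$. The forward recursion is $\gamma_1=q_1$ and

$$\gamma_t(y)=q_t(y)\Big(Z_{t-1}+\sum_x\gamma_{t-1}(x)B_t(x,y)\Big),\qquad Z_t=|\gamma_t|.\tag{1}$$

We set $Z_0=1$. The sequence $Z_t$ is nondecreasing and $Z_T=Z$.

Expanding every factor $A=1+B$ turns $Z$ into a sum over paths with marked edges. An edge that contributes the $1$ is a *cut*. The cuts divide the layers into *segments*, and the weight of a marked path is a product over its segments.

## 3. Related Work

Kaji et al. (2010) give another exact pruning method for the best path. Backurs and Tzamos (2017) derive lower bounds for that problem from fine-grained hardness hypotheses. Our lower bounds concern sums, count probes, and need no such hypothesis.

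Forward–backward can be accelerated for specially structured transition matrices (Felzenszwalb et al., 2003; Siddiqi and Moore, 2005), or approximated with beams (Pal et al., 2006). We assume nothing about the matrices beyond the range of their entries.

The closest guarantees are those for particle filters, where a bounded ratio $M$ is known as *strong mixing*. Cérou et al. (2011) show that $O(T/\varepsilon^2)$ particles estimate the likelihood, with a constant that depends on the mixing parameters. Douc et al. (2011) give time-uniform bounds for marginals. Such constants can be large: the filtering bound of Del Moral (2004, Theorem 7.4.4), as stated by Karjalainen et al. (2023, Lemma 2.3), calls for order $M^6/\varepsilon^2$ particles. These bounds do not depend on $K$, and Section 6 shows what that independence must cost. Golowich et al. (2026) prove a lower bound for myopic particle methods in a different access model. Ours apply to all adaptive algorithms.

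Respice uses several known ideas.

- Cuts are the splitting construction of Nummelin (1978), which Lee et al. (2014) use in sequential Monte Carlo.
- The backward strategy is a branching version of the accept–reject backward simulation of Douc et al. (2011).
- Guiding a simulation by a computation in the opposite direction appears in Banerjee and Lofgren (2015) and Guarniero et al. (2017).
- Section 5 uses the two-filter formula (Briers et al., 2010).

The proofs use the exponential martingale method (Freedman, 1975) and the two-point method (Tsybakov, 2009). To our knowledge, the resulting algorithm and the probe bounds are new.

## 4. The Respice Algorithm

Respice ("look back") separates two jobs. A forward strategy estimates the vector $\gamma_t$ coarsely. A backward strategy estimates the number $Z_t$ accurately, using the coarse vectors to decide where to probe. It returns to earlier layers, as CarpeDiem does, but only to evaluate the last segment.

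**Definition 2** *Given $n\ge T/\varepsilon^2$, let*

$$L=288\ln(1000\,TK),\qquad s_t(y)=\min\Big\{Mq_t(y),\sqrt{q_t(y)/n}\Big\},\qquad \sigma=\max_t|s_t|,$$

$$\lambda_t(y)=LM\big((M+n)\,q_t(y)+n\,s_t(y)\big).$$

We call $s_t$ the *slack*. Labels with $q_t(y)=0$ are ignored.

### 4.1 Algorithm 1 – Main Procedure

> Set $\Gamma_1=G_1=q_1$ and $\hat Z_0=\hat Z_1=1$. For $t=2,\dots,T$:
> 1. Compute $\Gamma_t$ by Algorithm 2.
> 2. Set the *guide* $G_t=2(\Gamma_t+\hat Z_{t-1}s_t)$.
> 3. Compute $\hat Z_t$ by Algorithm 3.
>
> Return $\hat Z_T$.

The procedure aborts if some $\hat Z_t$ is zero. It also aborts if the number of probes and tokens (defined below) exceeds the budget $C_0TLM(M+n+n\sigma)$, where $C_0$ is an absolute constant.

### 4.2 Algorithm 2 – Forward Strategy

> Set $\Gamma_t(y)=q_t(y)\hat Z_{t-1}$ for all $y$.
>
> Probe each edge $(x,y)$ an independent Poisson number of times, with mean $\lambda_t(y)\Gamma_{t-1}(x)/\hat Z_{t-1}$.
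>
> For each probe, add $B_t(x,y)\,q_t(y)\hat Z_{t-1}/\lambda_t(y)$ to $\Gamma_t(y)$.

This is a sampled version of Equation 1. The cut term uses the accurate value $\hat Z_{t-1}$ instead of $|\Gamma_{t-1}|$, so sampling errors propagate only within a segment.

### 4.3 Algorithm 3 – Backward Strategy

> Let $\nu=Ln/|\Gamma_t|$. Place a Poisson number of *tokens*, with mean $\nu G_t(y)$, on each vertex $y$ of layer $t$.
>
> A token on vertex $y$ of layer $u$ earns $q_u(y)\hat Z_{u-1}/G_u(y)$.
>
> If $u\ge2$, it also probes each incoming edge $(x,y)$ a Poisson number of times, with mean $M\,G_{u-1}(x)\,q_u(y)/G_u(y)$. With probability $B_u(x,y)/M$, a probe creates a token on vertex $x$ of layer $u-1$.
>
> Return the total earnings divided by $\nu$.

All random choices are independent. To implement either strategy, one draws the total number of probes and samples their endpoints from alias tables. With unit-cost arithmetic and Poisson sampling, the running time is $O(TK)$ plus a constant times the budget.

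### 4.4 Example

The following picture is only intuition for the slack. Suppose that a rare vertex has edges of weight $M$ to a random fraction $\delta$ of each neighbouring layer, and that all other edges have weight $1$. Its forward weight is inflated by about $\delta M$, and it takes about $1/\delta$ probes to notice this.

If $\delta$ is large, the forward strategy notices the vertex and the guide sends it more tokens. If $\delta$ is small, the slack already covers its forward weight. A larger slack makes the forward strategy cheaper and the backward strategy more expensive. Definition 2 balances the two costs, and the same rare vertices will give the matching lower bound.

### 4.5 Algorithm Properties

Like CarpeDiem, Respice benefits from discriminative vertical weights. We measure this by

$$K_{\rm eff}=\max_t\Big(\sum_y\sqrt{q_t(y)}\Big)^2\le K.$$

**Theorem 1** *With $n=T/\varepsilon^2$, Respice solves the likelihood problem with*

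$$O\Big(T\ln(TK)\cdot\min\big\{M^2+Mn+M\sqrt{K_{\rm eff}\,n},\ M^2n\big\}\Big)$$

*probes.*

## 5. Grounding Forward–Backward on Respice

Marginals depend little on distant layers, so they can be computed in windows. Let $d=\lceil M\ln(1/\varepsilon)\rceil$. Divide the positions into blocks of at most $d$ consecutive transitions, and extend each block by up to $d$ layers on each side.

On each resulting window, run Respice with $n=(3d+1)/\varepsilon^2$ twice, once in each direction. Call the forward vectors of the two runs $\Gamma$ and $\Gamma'$. For each transition $(t,t+1)$ of the block, probe $\lceil LM/\varepsilon^2\rceil$ independent edges $(x,y)$ drawn in proportion to $\Gamma_t(x)\Gamma'_{t+1}(y)$. The estimate for $f$ is its average over these edges, weighted by $A_{t+1}(x,y)$.

**Theorem 2** *Run with $\varepsilon$ divided by a suitable constant, this procedure solves the marginal problem with*

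$$\tilde O\Big(T\Big(\frac{M^2}{\varepsilon^2}+\min\Big\{\frac{M^{3/2}K_{\rm eff}^{1/2}}{\varepsilon},\ \frac{M^3}{\varepsilon^2}\Big\}\Big)\Big)$$

*probes. Here $\tilde O$ hides a polynomial in $\ln(MK/\varepsilon)$.*

## 6. Lower Bounds

All bounds in this section concern the expected number of probes of an arbitrary adaptive randomized algorithm.

### 6.1 The Quadratic Barrier

**Theorem 3** *Let $M\ge100$, and put*

$$m=\min\{K-1,\lfloor M/100\rfloor\},\qquad r=\Big\lceil\frac{\ln(100M)}{\ln(M/m)}\Big\rceil .$$

*If $T>r$, there is an instance with the following two properties.*

1. *CarpeDiem, with a fixed tie-breaking order, opens one vertex in each layer after the first.*
2. *Every algorithm for either problem makes $\Omega(Tm^2/r)$ probes on it.*

Always $r=O(\ln M)$. For $M\ge100K^2$ we have $r=2$, and the bound is $\Omega(TK^2)$. This includes the setting of CarpeDiem, in which only the upper bound $S^{1*}$ is known.

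**Corollary 1** *Fix $\varepsilon\le1/10$ and $\mu>0$. Let $M=K^\mu$ and $T\ge C\ln K$ for a suitable absolute constant $C$. As $K\to\infty$, the marginal problem can be solved with $O(TK^{2-c})$ probes for some $c>0$ if and only if $\mu<1$.*

Indeed, for $\mu<1$ Theorem 2 gives $\tilde O(TK^{(1+3\mu)/2})$. For $\mu\ge1$, Theorem 3 with ratio $K$ gives $\Omega(TK^2/\ln K)$.

### 6.2 The Likelihood

**Theorem 4** *There is an absolute constant $C$ such that, for $T\ge C\ln M$, the likelihood problem requires $\Omega(T\Phi/\ln M)$ probes in the worst case, where $n=T/\varepsilon^2$ and*

$$\Phi=\min\{K^2,\ M^2+Mn+M\sqrt{Kn},\ M^2n\}.$$

Theorem 1 and the exact recursion match this bound up to logarithmic factors. When $n\ge M$ there are four regimes.

| Number of labels | Optimal probes per layer, up to logarithms |
|---|---|
| $K\le\sqrt{Mn}$ | $K^2$ |
| $\sqrt{Mn}\le K\le n$ | $Mn$ |
| $n\le K\le M^2n$ | $M\sqrt{Kn}$ |
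| $K\ge M^2n$ | $M^2n$ |

The last row limits every guarantee that is independent of $K$. For example, let $T=M=K^{2/3}$ with $\varepsilon$ fixed. Such guarantees, like the exact recursion, cost about $K^2$ per layer or more. The optimum, attained by Respice, is about $K^{3/2}$.

### 6.3 Marginals Below the Threshold

**Theorem 5** *Let $M$ exceed an absolute constant, and let $K\ge M$, $T\ge\sqrt M$ and $\varepsilon\le1/20$. The marginal problem requires*

$$\Omega\big(T\min\{M^{5/4}K^{1/2},\ M^{5/2}\}\big)$$

*probes in the worst case.*

A guarantee independent of $K$ therefore costs at least order $M^{5/2}$ per layer, which exceeds $K^2$ when $\mu>4/5$. Such a guarantee cannot reach the threshold of Corollary 1.

## 7. Conclusions

The savings of CarpeDiem do not carry over to forward–backward on the strength of an upper bound alone. For approximate inference, what matters is the range of the horizontal weights, and polynomial savings for marginals end when that range reaches $\ln K$. For the likelihood, with $T\ge C\ln M$, the better of Respice and the exact recursion is optimal up to logarithms.

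We have not determined the exponent for marginals below the threshold. At constant accuracy and apart from logarithms, Theorems 2 and 5 differ by a factor $M^{1/4}$ for $M\le K\le M^{5/2}$, and by at most $M^{1/2}$ for larger $K$. The constants have not been optimized, and we make no claim about performance in practice.

## Appendix A. Soundness

Let $\tilde\gamma_t$ be defined by Equation 1 with $\hat Z_{t-1}$ in place of $Z_{t-1}$, starting from $\tilde\gamma_1=q_1$. It is known to the analysis, though not to the algorithm.

We analyse an ideal run that has no budget and halts as soon as one of the following checks fails.

- **(C1)** After forward step $t$: $\ \tilde\gamma_t\le G_t$ pointwise, and $Z_t/3\le|\Gamma_t|\le2Z_t$.
- **(C2)** After backward step $t$: $\ |\hat Z_t-Z_t|\le\varepsilon Z_t$.

Both hold at $t=1$. If the run reaches round $t$, induction on Equation 1 gives

$$(1-\varepsilon)\gamma_u\le\tilde\gamma_u\le(1+\varepsilon)\gamma_u\qquad(u\le t).\tag{2}$$

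For a layer $t$ and a function $\psi\ge0$, define

$$h_t=\psi,\qquad h_{u-1}(x)=\sum_yB_u(x,y)q_u(y)h_u(y).$$

Equation 1 gives $\gamma_u(h_u)=Z_{u-1}q_u(h_u)+\gamma_{u-1}(h_{u-1})$. Hence

$$\gamma_u(h_u)=\sum_{v\le u}Z_{v-1}q_v(h_v)\le\gamma_t(\psi)\qquad(u\le t).\tag{3}$$

The equality also holds with $\tilde\gamma,\hat Z$ in place of $\gamma,Z$. Put $\zeta_0=\sqrt{M/(M+n)}$.

**Lemma 1** *Fix $t\ge2$, $\psi\ge0$, $b>0$ and $\zeta\in[\zeta_0,1]$ such that*

$$MZ_{t-1}q_t(y)\psi(y)/\lambda_t(y)\le\zeta^2b/L\quad\text{for all }y.$$

*The probability that forward step $t$ is executed and $|\Gamma_t(\psi)-\tilde\gamma_t(\psi)|>\zeta(\gamma_t(\psi)+b)/4$ is at most $2e^{-L/288}$.*

**Proof** Write $g=\gamma_t(\psi)$ and $\Delta=\zeta(g+b)/4$. For $2\le u\le t$, let

$$D_u=\Gamma_u(h_u)-\hat Z_{u-1}q_u(h_u)-\Gamma_{u-1}(h_{u-1}),$$

with $D_u=0$ if step $u$ is not executed. Given the past, $D_u$ is a centred sum of Poisson contributions. Telescoping gives $\Gamma_u(h_u)-\tilde\gamma_u(h_u)=\sum_{v\le u}D_v$.

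We bound the contribution of one probe to $D_u$ by a deterministic number $j_u$. For $u<t$, we use three inequalities:

$$h_u\le Mq_{u+1}(h_{u+1}),\qquad \hat Z_{u-1}\le2Z_u,\qquad \lambda_u\ge LM(M+n)q_u.$$

They allow $j_u=2\zeta^2Z_uq_{u+1}(h_{u+1})/L$. The hypothesis allows $j_t=2\zeta^2b/L$. By Equation 3,

$$\sum_uj_u\le J:=2\zeta^2(g+b)/L.$$

The conditional variance of $D_u$ is at most $j_u\Gamma_{u-1}(h_{u-1})$. Stop the martingale $\sum_vD_v$ when its absolute value first exceeds $\Delta$. Before that time, Equations 2 and 3 give $\Gamma_{u-1}(h_{u-1})\le2g+\Delta$. The conditional variances therefore sum to at most $V=J(2g+\Delta)$.

Since $e^x-1-x\le x^2$ for $|x|\le1$, the stopped sum $D$ satisfies $Ee^{\eta D}\le e^{\eta^2V}$ for $|\eta|\le1/J$. Taking $\eta=\pm\Delta/(2V)$ bounds the probability by $2e^{-\Delta^2/(4V)}$. Finally,

$$\frac{\Delta^2}{4V}=\frac{L(g+b)}{128(2g+\Delta)}\ge\frac L{288}.\qquad\blacksquare$$

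We use Lemma 1 in two ways.

**(a)** If $0\le\psi\le M$, it applies with $\zeta=\zeta_0$ and $b=Z_t$. For $\psi=1$, its conclusion and Equation 2 give $0.4Z_t\le|\Gamma_t|\le1.6Z_t$.

**(b)** If $s_t(y)=\sqrt{q_t(y)/n}$, it applies to the indicator of $y$, with $\zeta=1$ and $b=Z_{t-1}s_t(y)$. This is because $\lambda_t(y)\ge LMn\,s_t(y)$. Its conclusion gives

$$\Gamma_t(y)\ge\tilde\gamma_t(y)-\frac{\tilde\gamma_t(y)+\hat Z_{t-1}s_t(y)}{3.6},$$

and hence $\tilde\gamma_t(y)\le G_t(y)$. If instead $s_t(y)=Mq_t(y)$, then $\tilde\gamma_t(y)\le1.1Z_{t-1}s_t(y)\le G_t(y)$ holds deterministically.

Thus (C1) fails in round $t$ with probability at most $2(K+1)e^{-L/288}$.

For the next lemma take $\psi=1$, and put

$$e_t=\hat Z_t-|\tilde\gamma_t|,\qquad \ell_t=\frac1{Z_t}\sum_{u\le t}\gamma_u(h_u).$$

Consider a marked path on layers $1,\dots,t$, drawn in proportion to its weight. Its last segment contains layer $u$ with probability $\gamma_u(h_u)/Z_t$. So $\ell_t$ is the expected length of that segment.

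**Lemma 2** *Given the history up to the start of backward step $t$,*

$$\ln Ee^{\theta e_t/Z_t}\le\frac{16\,\theta^2\ell_t}{Ln}\qquad\text{for }|\theta|\le\frac{Ln}{8T}.$$

**Proof** A token on vertex $y$ of layer $u$ earns $\rho_u(y)=q_u(y)\hat Z_{u-1}/G_u(y)$. Its numbers of children on the vertices $x$ are independent Poisson variables with means

$$m_u(y,x)=G_{u-1}(x)B_u(x,y)q_u(y)/G_u(y).$$

Let $v_u=\tilde\gamma_u/G_u$, which is at most $1$ by (C1). The recursion for $\tilde\gamma$ reads $v_u=\rho_u+m_uv_{u-1}$, with $v_1=\rho_1$. So $v_u(y)$ is the expected earning of the token and its descendants.

Define $w_1=0$ and $w_u=m_u(w_{u-1}+v_{u-1})$. By induction, $w_u\le(u-1)v_u$.

Fix $|\eta|\le1/(4T)$. Let $\Lambda_u(y)$ be the logarithm of the moment generating function, at $\eta$, of the earning of the token and its descendants. Then

$$\Lambda_1=\eta v_1,\qquad \Lambda_u=\eta\rho_u+m_u(e^{\Lambda_{u-1}}-1).$$

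We claim that $\eta v_u\le\Lambda_u\le\eta v_u+4\eta^2w_u$. The lower bound is Jensen's inequality. If the claim holds at $u$, then $|\Lambda_u|\le2|\eta|v_u\le1$, and so

$$e^{\Lambda_u}-1\le\Lambda_u+\Lambda_u^2\le\eta v_u+4\eta^2(w_u+v_u).\tag{4}$$

Substituting into the recursion proves the claim at $u+1$.

The initial tokens are also Poisson. Equation 4 therefore gives

$$\ln Ee^{\eta\nu e_t}\le4\eta^2\nu\,G_t(w_t+v_t).$$

The identity $\sum_yG_u(y)h_u(y)m_u(y,x)=G_{u-1}(x)h_{u-1}(x)$ lets us unroll the last factor:

$$G_t(w_t+v_t)=\sum_{u\le t}\tilde\gamma_u(h_u)\le2Z_t\ell_t.$$

Now put $\eta=\theta/(\nu Z_t)$ and use $\nu Z_t\ge Ln/2$, which follows from (C1). ∎

**Lemma 3** *Check (C2) fails in round $t$ with probability at most $2e^{-L/64}$.*

**Proof** Let $Z[a,t]$ be the partition function of layers $a,\dots,t$ alone, with $Z[t+1,t]=1$. Let $z(v,t)=q_v(h_v)$ be the weight of layers $v,\dots,t$ as a single segment. Splitting off the last segment gives

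$$Z[a,t]=\sum_{v=a}^tZ[a,v-1]\,z(v,t).$$

By Equation 3, $\hat Z_t=e_t+\sum_{v\le t}\hat Z_{v-1}z(v,t)$. Induction on $t$ now yields $\hat Z_t-Z_t=\sum_{u\le t}e_uZ[u+1,t]$. Equivalently,

$$\frac{\hat Z_t-Z_t}{Z_t}=\sum_{u\le t}c_u\frac{e_u}{Z_u},\qquad c_u=\frac{Z_uZ[u+1,t]}{Z_t}.$$

For a random marked path on layers $1,\dots,t$, the number $c_u$ is the probability that a segment ends at $u$. Given that event, the segment has expected length $\ell_u$. The lengths of all segments add up to $t$, so

$$c_u\le1,\qquad\sum_uc_u\ell_u=t.$$

Set $e_u=0$ for steps that are not executed, and apply Lemma 2 successively. For $|\theta|\le Ln/(8T)$,

$$E\exp\Big(\theta\sum_uc_ue_u/Z_u\Big)\le\exp\Big(\frac{16\theta^2T}{Ln}\Big).$$

Taking $\theta=\pm\varepsilon Ln/(32T)$ and using $n\ge T/\varepsilon^2$ proves the lemma. ∎

**Proof of Theorem 1** By the preceding bounds, some check fails with probability at most $4TKe^{-L/288}=0.004$. Appendix B.1 shows that the ideal run exceeds the budget with probability at most $0.01$. Outside these events the real and ideal runs coincide, and (C2) holds at $t=T$.

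The probe bound is the budget, because $n\sigma\le\min\{Mn,\sqrt{K_{\rm eff}\,n}\}$. ∎

**Proof of Theorem 2** The posterior is a Markov chain whose transition from $x$ is proportional to $A_{u+1}(x,\cdot)\beta(\cdot)$, for a probability vector $\beta$ that does not depend on $x$. Every row of the transition matrix therefore dominates $\beta/M$.

Deleting the layers to the left of a window changes only the initial law of this chain on the window. By coupling, the law from $d$ layers later onwards changes by at most $(1-1/M)^d\le\varepsilon$ in total variation. The same argument applies to the right end. It therefore suffices to estimate the marginals of the window itself.

Fix a window and a transition $(t,t+1)$. Abbreviate $\gamma=\gamma_t$ and $\Gamma=\Gamma_t$. Let $\gamma'$ and $\Gamma'$ be the corresponding vectors at layer $t+1$ for the reversed window. Define

$$\Theta_f(\mu,\mu')=\sum_{x,y}\mu(x)A_{t+1}(x,y)f(x,y)\mu'(y).$$

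The target is $\Theta_f(\gamma,\gamma')/Z$, where $Z=\Theta_1(\gamma,\gamma')\ge|\gamma||\gamma'|$. Since $n\ge M/\varepsilon^2$, we have $\zeta_0\le\varepsilon$.

Apply case (a) of Lemma 1 and Equation 2 to $\psi(x)=\sum_yA_{t+1}(x,y)f(x,y)\gamma'(y)/|\gamma'|$. This gives

$$|\Theta_f(\Gamma,\gamma')-\Theta_f(\gamma,\gamma')|\le1.5\,\varepsilon Z.$$

Next condition on $\Gamma$. Apply the same argument to the independent reversed run, with the function $\sum_x\Gamma(x)A_{t+1}(x,y)f(x,y)/|\Gamma|$. Using $|\Gamma|\le2|\gamma|$, we obtain

$$|\Theta_f(\Gamma,\Gamma')-\Theta_f(\Gamma,\gamma')|\le2\varepsilon Z.$$

We use both estimates for $f$ and for the constant function $1$.

Finally, let $\bar A\ge1$ be the mean of $A_{t+1}$ under the law of the sampled edges. Both $A_{t+1}f$ and $A_{t+1}$ have variance at most $M\bar A\le M\bar A^2$. By Chebyshev's inequality, each sample mean has error at most $\varepsilon\bar A$, except with probability $1/L$.

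For small $\varepsilon$, the ratio of the two sample means is thus within $O(\varepsilon)$ of the target. The total failure probability is at most $2(0.014)+8e^{-L/288}+2/L<0.1$.

Each layer lies in $O(1)$ windows. Substituting $n=O(M\ln(1/\varepsilon)/\varepsilon^2)$ into the budget gives the stated cost. ∎

## Appendix B. Complexity

### B.1 The Cost of Respice

In the ideal run, $|\Gamma_{t-1}|\le3\hat Z_{t-1}$. Forward step $t$ therefore makes at most $3LM(M+n+n\sigma)$ probes in expectation.

The checks also give $|G_u|\le4(1+\sigma)Z_u$ and $\nu Z_t\le3Ln$. In backward step $t$, downward induction on $u$ shows that vertex $y$ of layer $u$ receives $\nu G_u(y)h_u(y)$ tokens in expectation, where $\psi=1$. By Equation 3, the expected number of probes is

$$\nu M\sum_{u=2}^t|G_{u-1}|\,q_u(h_u)\le4\nu M(1+\sigma)\sum_{u\le t}Z_{u-1}q_u(h_u)\le12LMn(1+\sigma).$$

The expected number of initial tokens is at most $12Ln(1+\sigma)$, and every other token is created by a probe. Markov's inequality now bounds the probability of exceeding the budget by $0.01$, for a suitable $C_0$.

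### B.2 Proof of Theorem 3

Distinguish a label $*$. Form $\lfloor T/(r+1)\rfloor$ groups, each consisting of an *anchor* layer followed by a *window* of $r$ layers. Any remaining layers are anchors.

- In an anchor, $q$ is concentrated on $*$, and every incident edge has $A=M$.
- In a window, $q$ is uniform on $*$ and $m$ *ordinary* labels. There $A(*,*)=M$, and all other edges have weight $1$.

The posterior factorizes over the windows.

The label $*$ has maximal vertical weight in every layer, and consecutive $*$ vertices are joined by edges that attain $S^{1*}$. If ties favour $*$, both stopping tests of CarpeDiem succeed immediately. This proves the first property.

Measure path weights within a window relative to the all-$*$ path. Paths that avoid $*$ have total weight $M(m/M)^r\le0.01$.

In any other path, a maximal run of $j$ ordinary labels contributes $(m/M)^j$, summed over its labels, if it touches an end of the window. Otherwise it contributes $(m/M)^j/M$. Let $S=\sum_{j\ge1}(m/M)^j\le1/99$. Since $r\le M$, the total weight is at most

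$$0.01+(1+S)^2(1+S/M)^r\le1.05.$$

Hence $*$ has posterior probability at least $0.95$ in each layer.

Now *plant* a path in one window: choose a uniformly random ordinary label in each layer, and raise the $r-1$ edges joining them to $M$. This multiplies $Z$ by at least $1+0.99/1.05>1.9$. The planted path and the $*$ path are now symmetric, so the posterior probability of $*$ in that window is at most $1/2$.

For either problem, no answer is valid for both instances. Run an algorithm on both with the same random bits. Its answers must differ with probability at least $0.8$, and they can differ only if the run on the unplanted instance probes a planted edge.

Each edge of the window is planted with probability at most $1/m^2$, independently of that run. So the run makes at least $0.8m^2$ expected probes in this window. Summing over the windows proves the second property. ∎

### B.3 Proof of Theorem 4

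An *item* is a set of edges, and distinct items are disjoint. Items are *active* independently with probability $p$. Each edge of an active item is independently *heavy* with probability $\delta$. Heavy edges have a fixed weight greater than $1$, and the other edges of items have weight $1$.

**Lemma 4** *Let $p_0\le1/3$, $0<\xi\le1/2$ and $p_1=(1+\xi)p_0$. Suppose that a family of items uses either $p_0$ or $p_1$, and that the rest of the instance is independent of it and has the same law in both cases. A test that is correct with probability at least $0.85$ in each case makes, under $p_0$, at least $1/(9\delta p_0\xi^2)$ expected probes to that family.*

**Proof** We may assume that no edge is probed twice. Probes outside the family have the same conditional law in both cases. So do probes to an item that has already shown a heavy edge.

Suppose that an item has shown $j$ edges, none of them heavy. Its conditional probability $a_i$ of being active under $p_i$ satisfies

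$$\frac{a_i}{1-a_i}=(1-\delta)^j\frac{p_i}{1-p_i}.$$

The ratio of these odds for $i=1$ and $i=0$ is $1+\xi/(1-p_1)\le1+2\xi$. Hence $a_0\le p_0$, $a_0\le a_1\le(1+2\xi)a_0$, and $a_1\le1/2$. The Kullback–Leibler divergence of the next answer is at most

$$\frac{(\delta a_1-\delta a_0)^2}{\delta a_1(1-\delta a_1)}\le8\delta p_0\xi^2.$$

By the chain rule, the divergence between the transcripts is at most this quantity times the expected number of probes to the family. Their total variation distance is at least $0.7$, so Pinsker's inequality makes the divergence at least $0.98$. ∎

Take uniform vertical weights. Form $g=\lfloor T/3\rfloor$ *gadgets* of three consecutive layers, and give weight $1$ to every edge outside the items. Then $Z=X_1\cdots X_g$, where the gadget values $X_j$ are independent and identically distributed.

In both constructions below, $EX_j=1+\beta p/p_0$ for some $\beta\in(0,1]$, and $\operatorname{Var}X_j\le v$ with $gv\le\varepsilon^2/40$. Choose $\xi=20\varepsilon/(\beta g)$. Passing from $p_0$ to $p_1$ multiplies $EZ$ by at least $1+g\beta\xi/2=1+10\varepsilon$.

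In either case the relative variance of $Z$ is at most $(1+v)^g-1\le\varepsilon^2/20$. Thus $Z$ is within a factor $1\pm\varepsilon$ of its mean with probability at least $0.95$. Since $(1-\varepsilon)^2(1+10\varepsilon)>(1+\varepsilon)^2$, a likelihood algorithm yields a test as in Lemma 4. Provided $\xi\le1/2$, it needs

$$\Omega\big(Tn\beta^2/(\delta p_0)\big)\tag{5}$$

probes.

**Rare edges.** The items are the single edges between the first two layers of each gadget, with $\delta=1$ and heavy weight $1+\alpha$. Put $p_0=\min\{1/3,1/\alpha\}$ and $\beta=\alpha p_0$. We may take $v=1.5\,\alpha\beta/K^2$.

By continuity, we can choose $\alpha\in(0,M-1]$ with

$$\alpha\beta=\min\{M/6,\ K^2/(20n)\}.$$

Then $gv\le\varepsilon^2/40$. Also $\beta\ge\min\{1/3,K/\sqrt{60n}\}$, so $\xi=O(T^{-1/2})$, and $\xi\le1/2$ when $C$ is large. Since $\beta^2/p_0=\alpha\beta$, Equation 5 gives

$$\Omega(T\min\{K^2,Mn\}).\tag{6}$$

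**Rare vertices.** Assume that $K\ge M$ and $K\ge484n$. An item consists of the $2K$ edges at a vertex $y$ in the middle layer of a gadget, and the heavy weight is $M$. For $\kappa\in[2,M]$, put

$$\delta=\frac{\kappa-1}{M-1},\qquad p_0=\frac1{\kappa^2-1}.$$

Let $a(y)$ and $a'(y)$ be the average weights of the incoming and outgoing edges of $y$. Then $X_j=K^{-1}\sum_ya(y)a'(y)$, and the summands are independent.

For an active vertex, $a(y)$ and $a'(y)$ are independent with mean $\kappa$. Their second moments are at most $\kappa^2(1+1/(\delta K))\le2\kappa^2$. Hence $\beta=1$ and

$$\operatorname{Var}X_j\le4p\kappa^4/K\le8\kappa^2/K=:v.$$

Choose $\kappa=\min\{M,\sqrt{K/n}/11\}$. Then $gv\le\varepsilon^2/40$, and $\xi\le1/2$ when $C$ is large. Since $1/(\delta p_0)=(M-1)(\kappa+1)$, Equation 5 gives

$$\Omega\big(T\min\{M\sqrt{Kn},\ M^2n\}\big).\tag{7}$$

**Combining the bounds.** We have

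$$\Phi\le\min\{K,M\}^2+\min\{K^2,Mn\}+\min\{K^2,M\sqrt{Kn},M^2n\}.$$

Theorem 3 covers the first term up to a factor $O(\ln M)$ when $M\ge100$, and Equation 6 covers it when $M<100$. Equation 6 also covers the second term.

Equation 7 covers the third term unless $K<M$ or $K<484n$. In these two cases, the third term is at most the first term or at most $22$ times the second, respectively. ∎

### B.4 Proof of Theorem 5

Let $g=\lfloor\sqrt M/100\rfloor$ and $m=K-1$. A window consists of $g$ rare-vertex gadgets on $m$ ordinary labels, together with a label $*$. Windows are joined by edges of weight $1$, so their posteriors are independent.

Before normalization, the vertex factors $q_t$ are as follows. Each ordinary label has $1/m$. The label $*$ has $M^{-1/2}$ in the first and last layers of a window, $2/M$ in the middle layer of each gadget, and $1/M$ elsewhere. Within a window, $A(*,*)=M$. The other edges at $*$ have weight $1$.

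Use $\kappa=\min\{M,\sqrt{m/g}/3000\}$ and $\xi=2(2^{1/g}-1)\le2/g$. For large $M$ we have $\kappa\ge2$, $\delta m\ge1$ and $\xi\le1/2$.

A *pattern* records, for each layer of the window, whether a path uses $*$ or an ordinary label $o$. The paths of a pattern with $k$ changes of symbol have total weight $M^{-k/2}\prod_jY_j$. The independent factors $Y_j$ are given by this table.

| Symbols in gadget $j$ | $Y_j$ |
|---|---|
| middle symbol $*$ | $2$ |
| $o\,o\,o$ | $X_j$ |
| $o\,o\,*$ | average of $a(y)$ |
| $*\,o\,o$ | average of $a'(y)$ |
| $*\,o\,*$ | $1$ |

Under $p_0$, every $EY_j$ lies in $[1,2]$, and it equals $2$ in the two constant patterns. Passing to $p_1$ multiplies each mean by at most $1+\xi/2$, with equality for $X_j$. Every variance is at most $v=8\kappa^2/m$.

Let $U_*$ and $U_o$ be the total weights of the patterns beginning with $*$ and with $o$, divided by $2^g$. Under $p_0$, the nonconstant patterns contribute at most $(1+M^{-1/2})^{3g}-1\le0.04$ to each mean. Since $(1+\xi/2)^g=2$,

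$$E_0U_*\ge1,\qquad E_0U_o\le1.04,\qquad E_1U_*\le1.08,\qquad E_1U_o\ge2.$$

The weight of each pattern has relative variance at most $(1+v)^g-1\le2gv<2\cdot10^{-6}$. By Minkowski's inequality, so do $U_*$ and $U_o$. Both are therefore within $1\%$ of their means with probability at least $0.95$.

On that event, the marginal $U_*/(U_*+U_o)$ of $*$ in the first layer exceeds $0.48$ under $p_0$ and is below $0.36$ under $p_1$. An estimate with error $1/20$ distinguishes the two cases.

Apply Lemma 4 to one window at a time, keeping all the others at $p_0$. When every window uses $p_0$, each receives $\Omega(g^2M\kappa)$ expected probes. There are $\Omega(T/g)$ windows, and

$$gM\kappa=\Omega(\min\{M^{5/4}K^{1/2},M^{5/2}\}).\qquad\blacksquare$$
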